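# Trek separation on process graphs at every frequency

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral density of a structural vector autoregressive (SVAR) process is constrained by its process graph. For acyclic process graphs, Reiter, Wahl, Gerhardus and Runge proved that the generic rank of a submatrix of the spectral density, taken over the field of rational functions, is the size $r$ of a smallest trek separator. They asked whether this rank is generically attained on the whole unit circle. We show that it need not be, and we determine exactly when it is. For every process graph, cyclic or not, and for generic parameters, the rank is $r$ or $r-1$ at every frequency. The value $r-1$ occurs for a set of parameters of positive measure if and only if the time series graph contains a combinatorial obstruction, which can be detected in deterministic polynomial time. The obstruction is absent if every link acts at two or more lags. An acyclic process graph is free of it for all lag structures if and only if its skeleton is a forest. Corresponding results hold for $d$-separation.

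**Keywords:** causal inference; SVAR processes; spectral density; trek separation; faithfulness

## 1. Introduction

Do two processes depend on each other at the annual time scale? Is a dependence seen at high frequencies also present at low ones? Such questions concern the spectral density, or spectrum, at particular frequencies. To interpret the answers causally, one has to know whether the predictions of the causal graph hold at the frequency under study.

For linear Gaussian structural causal models (SCMs) with independent observations, these predictions are well understood. A partial covariance vanishes identically exactly when the corresponding $d$-separation holds, also on cyclic graphs [13]. More generally, the generic rank of a submatrix of the covariance is the size of a smallest trek separator. This theorem is due to Sullivant, Talaska and Draisma [14], and was extended to cyclic graphs in [5].

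Reiter, Wahl, Gerhardus and Runge [12] carried both results over to SVAR processes with an acyclic process graph, using the frequency representation of [11]. Their spectral trek separation theorem gives the generic rank of a subspectrum $[\mathcal S]_{X,Y}$ over the field $\mathbb R(z)$. A non-zero rational function can still vanish on the unit circle $S^1$. The theorem therefore says nothing about a finite set of frequencies, which depends on the unknown parameters. Similarly, the single-frequency characterisation of conditional independence in [15] holds at almost all frequencies. Question 1 of [12] asks whether generic parameters have no exceptional frequencies, and this is confirmed there for one example with three processes. Later work in this line [7, 10] concerns effect identification, and we know of no answer to the question.

A count of dimensions suggests a positive answer, since the vanishing of a complex determinant imposes two real conditions and the circle has dimension one. However, each coefficient enters the spectrum twice, once with $z^k$ and once with $z^{-k}$. A factor of a non-principal minor can therefore be real on the whole circle and change sign there. In this paper we determine when this happens.

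**Trek separation.** To a time series graph and two sets of processes we attach finitely many *blocks*. We call a block *critical* if its lags satisfy a combinatorial condition (Definition 3). Informally, the main result is the following.

**Theorem 1** ($t$-separation at every frequency). *Let $X,Y$ be sets of processes on a possibly cyclic process graph, and let $r$ be the size of a smallest trek separator. For a generic SVAR process, $[\mathcal S(z)]_{X,Y}$ has rank $r$ or $r-1$ at every $z\in S^1$. Frequencies of rank $r-1$ exist for a set of parameters of positive measure if and only if $(X,Y)$ has a critical block. This condition can be decided in deterministic polynomial time.*

**Causal structure identification.** Call a process *faithful at every frequency* if, at each $z\in S^1$, the vanishing conditional spectra are exactly those prescribed by $d$-separation. The Markov equivalence class can then be read off at any frequency, including one chosen with knowledge of the process.

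**Theorem 2** ($d$-separation at every frequency). *If every undirected cycle of the process graph contains a link that acts at two or more lags, then a generic SVAR process is faithful at every frequency. For an acyclic process graph, this conclusion holds for all lag structures if and only if the skeleton is a forest.*

The cyclic version of the theorem over $\mathbb R(z)$ can already be deduced from [5]. What is new here is the control of all frequencies at once. Our tools have the following origins. Blocks come from the Dulmage–Mendelsohn decomposition [6], whose connection with irreducible determinants goes back to Frobenius; see [9]. We test irreducibility with Jacobi's identity, as is done for principal minors in [1]. The treatment of non-square parts parallels the generic absence of zeros of tall transfer functions [2]. The algorithm rests on the work of Chatterjee, Ghosh, Gurjar and Raj [4] on matrices with equal principal minors.

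Section 2 fixes the setting and gives a first counterexample. Section 3 introduces blocks. Section 4 proves the separation theorems, and Section 5 concerns the recognition of critical blocks. The algebraic lemmas and the algorithm are proved in the appendices.

## 2. Preliminaries

Let $V$ be a set of $n$ processes. A *time series graph* $\mathcal G$ is given by finitely many relations $v\to_k w$ with lag $k\ge0$, where $k\ge1$ if $v=w$. Its *order* $p$ is the largest lag. Its *process graph* $G$ has a link $v\to w$, for $v\ne w$, whenever $v\to_k w$ for some $k$. We write $\mathcal T(G)$ for the set of time series graphs with process graph $G$. A *contemporaneous cycle* is a directed cycle of relations of lag zero. Unless stated otherwise, we allow all cycles.

An SVAR process on $\mathcal G$ satisfies
$$\mathbb X_w(t)=\sum_{v\to_k w}\phi_{v,w}(k)\,\mathbb X_v(t-k)+\eta_w(t),$$
where the $\eta_w$ are independent Gaussian white noise processes with variances $\omega_w>0$. Let $\Phi$ be the vector of coefficients and $\Omega=\operatorname{diag}(\omega)$.

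### 2.1. The spectrum and trek separation

Put $A_{v,w}(z)=\delta_{v,w}-\sum_k\phi_{v,w}(k)z^k$. The vector $\Phi$ is *stable* if $\det A(z)\neq0$ for $|z|\le1$. The parameter space $\Theta$ is the open set of pairs $(\Phi,\Omega)$ with $\Phi$ stable. "Almost all" refers to Lebesgue measure. The spectrum is
$$\mathcal S(z)=A(z)^{-\top}\,\Omega\,A(z^{-1})^{-1},\qquad z\in S^1.$$
This is the spectrum of [11, 12], after cancelling the denominators of the link functions. Latent processes need no separate treatment, since we consider arbitrary submatrices.

**Definition 1** (Trek separation [14]). A *trek* from $x$ to $y$ is a pair of directed walks on $G$ with a common starting point. Its left side ends at $x$ and its right side ends at $y$. A pair $(Z_X,Z_Y)$ *$t$-separates* $X,Y\subset V$ if every trek from $X$ to $Y$ meets $Z_X$ on its left side or $Z_Y$ on its right side. We denote the minimum of $|Z_X|+|Z_Y|$ by $r(X,Y)$.

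**Example 1.** Let $V=\{u,v,x,y\}$. Suppose that each of $u,v$ acts on $x$, on $y$ and on itself at lag one. Then $r(\{x\},\{y\})=1$ and, omitting the lag from the notation,
$$\mathcal S_{x,y}(z)=\frac{\omega_u\phi_{u,x}\phi_{u,y}}{|1-\phi_{u,u}z|^2}+\frac{\omega_v\phi_{v,x}\phi_{v,y}}{|1-\phi_{v,v}z|^2}.$$
This function is real for all parameters. Take $\Omega=I$, $\phi_{u,x}=\phi_{u,y}=\phi_{v,x}=-\phi_{v,y}=0.1$ and $\phi_{u,u}=-\phi_{v,v}=0.2$. Then $\mathcal S_{x,y}(1)>0>\mathcal S_{x,y}(-1)$. So $\mathcal S_{x,y}$ has a zero on $S^1$ for an open set of parameters.

**Remark 1.** As printed, Question 1 of [12] concerns the parameters for which the rank differs from its generic value *for all* $z\in S^1$. These trivially form a null set. The text and the example around the question show that *for some* $z\in S^1$ is meant, and we read it in this way. The parameter space of [12] is a subset of $\Theta$ that contains all pairs with $\Phi$ close to zero.

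### 2.2. Dimension counts

All exceptional sets below are semialgebraic, so Fubini's theorem applies to them. We use three standard facts [3].

- **(D1)** If complex polynomials in $d$ variables have no common non-constant factor, then their common zeros in $\mathbb R^d$ form a set of dimension at most $d-2$.
- **(D2)** Suppose that the fibres over $S^1$ of a semialgebraic subset of $\mathbb R^d\times S^1$ have dimension at most $d-1$, and that all but finitely many have dimension at most $d-2$. Then the set has dimension at most $d-1$, so its projection to $\mathbb R^d$ is null.
- **(D3)** If a real polynomial takes both signs on $\mathbb R^d_{>0}$, then its zero set there has dimension $d-1$.

## 3. A matching representation of the spectrum

### 3.1. Regular coefficients

Let $E$ consist of the triples $(v,w,k)$ with $v\to_kw$ and the triples $(v,v,0)$. We introduce an indeterminate $a_e$ for each $e\in E$ and write
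$$A_{v,w}(a,z)=\sum_{k:\,(v,w,k)\in E}a_{(v,w,k)}z^k.$$
A vector $\Phi$ corresponds to the *normalised* vector $a$ with $a_{(v,v,0)}=1$ and $a_{(v,w,k)}=-\phi_{v,w}(k)$ otherwise.

We work in the factorial ring $\mathcal R=\mathbb R[a,\omega,z,z^{-1}]$, with the conjugation $f^*(z)=f(z^{-1})$. It is applied to matrices entry by entry. For real parameters and $z\in S^1$ it agrees with complex conjugation.

Almost every real vector $a$ can be normalised by dividing column $w$ of $A$ by $a_{(w,w,0)}$, for each $w$. This multiplies each minor by a real factor independent of $z$. Hence a non-zero minor remains non-zero as a polynomial in $(\Phi,z)$. Likewise, if a ratio of products of minors of $A$ and $A^*$ depends on $z$, or differs from its conjugate, then it still does so as a function of $(\Phi,z)$.

For $\rho>0$ let $\rho\cdot a$ be the vector with entries $\rho^ka_{(v,w,k)}$. This operation preserves normalisation, and
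$$A(\rho\cdot a,z)=A(a,\rho z).\tag{1}$$
We call $\Phi$ *regular* if every minor of $A$ that is non-zero in $\mathcal R$ has, at $\Phi$, no zero on $S^1$.

**Lemma 1.** *Almost every $\Phi$ is regular.*

*Proof.* Let $f$ be a non-zero minor, and let $B$ be the closed set of those $\Phi$ for which $f(\Phi,\cdot)$ has a zero on $S^1$. For almost every $\Phi$ the polynomial $f(\Phi,\cdot)$ is non-zero. By (1), $\rho\cdot\Phi\in B$ then holds for only finitely many $\rho$. By Fubini's theorem, $\{\Phi:\rho\cdot\Phi\in B\}$ is null for some $\rho$. Since $\Phi\mapsto\rho\cdot\Phi$ is linear and invertible, $B$ is null. ∎

### 3.2. The incidence graph

Let $\hat V=\{\hat v:v\in V\}$ be a copy of $V$, representing the noise terms, and put $N=V\cup\hat V$. We also use $\hat w$ to index column $w$ of $A$.

**Definition 2.** The *incidence graph* $\Gamma$ is the directed multigraph on $N$ with the following arcs. Each $e=(v,w,k)\in E$ gives an arc $\hat w\to v$ of lag $k$ and weight $a_ez^k$, and a *reverse* arc $v\to\hat w$ of lag $-k$ and weight $a_ez^{-k}$. Each $\hat v$ carries a loop of lag zero and weight $-\omega_v$.

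For $P,Q\subset N$, a *matching* from $P$ to $Q$ is a set of arcs with distinct tails in $P$ and distinct heads in $Q$. It is *perfect* if it has $|P|=|Q|$ arcs.

The weighted adjacency matrix of $\Gamma$ and its inverse are
$$M=\begin{pmatrix}0&A^*\\A^\top&-\Omega\end{pmatrix},\qquad M^{-1}=\begin{pmatrix}\mathcal S&A^{-\top}\\(A^*)^{-1}&0\end{pmatrix}.$$

**Proposition 1.** *For all $(\Phi,\Omega)\in\Theta$ and $z\in S^1$,*
$$\operatorname{rank}[M]_{N\setminus Y,\,N\setminus X}=\operatorname{rank}[\mathcal S]_{X,Y}+2n-|X|-|Y|.$$
*The maximum size of a matching from $N\setminus Y$ to $N\setminus X$ is $\nu=r(X,Y)+2n-|X|-|Y|$.*

*Proof.* The kernel of $[M]_{N\setminus Y,N\setminus X}$ consists of the vectors $\xi\in\mathbb C^N$ that vanish on $X$ and for which $M\xi$ is supported on $Y$. The map $\xi\mapsto M\xi$ identifies it with the kernel of $[\mathcal S]_{X,Y}$. This gives the first claim.

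For the second claim we combine the auxiliary graph of [14] with the correspondence between paths and matchings of [8]. Let $G'$ have vertices $v^{\mathrm l},v^{\mathrm r}$ for $v\in V$. Its edges are $v^{\mathrm l}\to v^{\mathrm r}$ for each $v$, the edges $w^{\mathrm l}\to v^{\mathrm l}$ and $v^{\mathrm r}\to w^{\mathrm r}$ for each link $v\to w$, and a loop at each vertex. Treks from $X$ to $Y$ correspond to walks from $X^{\mathrm l}$ to $Y^{\mathrm r}$ that use no loops. By Menger's theorem, $r=r(X,Y)$ is the maximum number of disjoint paths from $X^{\mathrm l}$ to $Y^{\mathrm r}$.

Rename the tail $\hat v$ and the head $v$ as $v^{\mathrm l}$, and the tail $v$ and the head $\hat v$ as $v^{\mathrm r}$. Up to parallel arcs, this turns $\Gamma$ into $G'$. A matching from $N\setminus Y$ to $N\setminus X$ becomes a partition of the vertices of $G'$ into cycles and possibly trivial paths, in which each vertex of $X^{\mathrm l}$ starts a path and each vertex of $Y^{\mathrm r}$ ends one. Its size is $2n$ minus the number of paths.

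At most $r$ of the paths lead from $X^{\mathrm l}$ to $Y^{\mathrm r}$, so there are at least $|X|+|Y|-r$ paths. For equality, take $r$ disjoint paths from $X^{\mathrm l}$ to $Y^{\mathrm r}$ that meet these sets only in their endpoints. Add trivial paths at the remaining vertices of $X^{\mathrm l}\cup Y^{\mathrm r}$, and loops elsewhere. ∎

Let $|P|=|Q|$. The *loop set* of a perfect matching is the set of nodes whose loops it uses. Let $\mathcal L$ be the family of loop sets of perfect matchings from $P$ to $Q$, and put $\omega^L=\prod_{\hat v\in L}\omega_v$.

**Lemma 2.** *We have*
$$\det[M]_{P,Q}=\sum_{L\in\mathcal L}c_L\,\omega^L,\qquad c_L=\pm f_L^*\,g_L,\tag{2}$$
*where $f_L=\det[A]_{P\cap V,\,(Q\cap\hat V)\setminus L}$ and $g_L=\det[A]_{Q\cap V,\,(P\cap\hat V)\setminus L}$ are non-zero. If a perfect matching exists, $\Phi$ is regular and $z\in S^1$, then (2) is a non-zero polynomial in $\omega$.*

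*Proof.* Up to sign, the coefficient of $\omega^L$ is obtained by deleting the rows and columns $L$ and setting $\Omega=0$. The resulting matrix is block anti-diagonal. Pairs of terms of $f_L$ and $g_L$ correspond to perfect matchings with loop set $L$. Distinct terms of a minor of $A$ are distinct monomials in $a$, so they do not cancel. The last claim follows from regularity. ∎

### 3.3. Blocks

Fix $X,Y\subset V$. We apply the Dulmage–Mendelsohn decomposition ([6]; see [9, Section 2.2]) to the bipartite graph with tails $N\setminus Y$ and heads $N\setminus X$. It yields, in polynomial time, partitions
$$N\setminus Y=P_0\cup P_1\cup\dots\cup P_b\cup P_\infty,\qquad N\setminus X=Q_0\cup Q_1\cup\dots\cup Q_b\cup Q_\infty,$$
where the parts with index $0$ or $\infty$ may be empty, with the following properties.

- **(B1)** No arc leads from $P_i$ to $Q_j$ if $i>j$.
- **(B2)** The maximum matchings are exactly the unions of a matching of size $|P_0|$ from $P_0$ to $Q_0$, perfect matchings from $P_i$ to $Q_i$ for $1\le i\le b$, and a matching of size $|Q_\infty|$ from $P_\infty$ to $Q_\infty$.
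- **(B3)** For $1\le i\le b$, $u\in P_i$ and $u'\in Q_i$, there is a perfect matching from $P_i\setminus\{u\}$ to $Q_i\setminus\{u'\}$.
- **(B4)** Each head in $Q_0$, and each tail in $P_\infty$, is left unused by some maximum matching.

The pairs $(P_i,Q_i)$ with $1\le i\le b$ are unique up to order. We call them the *blocks* of $(X,Y)$.

As a subgraph of $\Gamma$, a perfect matching of a block $(P,Q)$ is a node-disjoint union of cycles and of paths from $P\setminus Q$ to $Q\setminus P$. Its *total lag* is the sum of the lags of all its arcs. Its *delay* is the sum of the lags of the arcs on its paths.

**Definition 3** (Critical block). A block $(P,Q)$ is

- *symmetric* if $P=Q$;
- *synchronous* if all its perfect matchings have the same delay;
- *static* if all its perfect matchings have the same total lag.

It is *critical* if it is synchronous but neither symmetric nor static.

**Example 2.** Take the process graph of Example 1 with arbitrary lags, and let $X=\{x\}$, $Y=\{y\}$. The blocks are $(\{x\},\{\hat x\})$, $(\{\hat y\},\{y\})$ and
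$$\bigl(\{\hat x,u,v,\hat u,\hat v\},\ \{\hat y,u,v,\hat u,\hat v\}\bigr).$$
The first two are not critical, since their delays equal their total lags. Up to exchanging $u$ and $v$, a perfect matching of the third consists of a path $\hat x\to u\to\hat y$, the loop at $\hat u$ and a cycle $v\to\hat v\to v$.

This block is therefore synchronous exactly when each of the four links has a single lag and these lags satisfy $k_{u,x}-k_{u,y}=k_{v,x}-k_{v,y}$. It is then critical exactly when $u$ or $v$ acts on itself.

For a block $(P,Q)$ we write $F=\det[M]_{P,Q}$ and $C=P\cap Q\cap\hat V$, and we use the notation of (2). Every cycle of a perfect matching meets $C$. In a critical block some perfect matching has a cycle of non-zero lag, so $C\ne\emptyset$ and $|P|\ge2$. The next two lemmas are proved in Appendix A.

**Lemma 3.** *Let $(P,Q)$ be a block with $C\neq\emptyset$.*

1. *For regular $\Phi$ and $z\in S^1$, the polynomial $F(\Phi,\cdot,z)$ is irreducible in $\mathbb C[\omega]$.*
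2. *$F$ is irreducible in $\mathcal R$, and $F|_{z=1}$ is irreducible in $\mathbb R[a,\omega]$. Both involve $\omega$.*

**Lemma 4.** *Let $(P,Q)$ be a block with $C\ne\emptyset$.*

1. *If it is synchronous with delay $m$, then $z^{-m}F$ equals its conjugate.*
2. *If it is not synchronous, then some ratio $c_L/c_{L'}$ differs from its conjugate.*
3. *If it is not static, then some ratio $c_L/c_{L'}$ depends on $z$.*

## 4. Process graph identification at every frequency

We can now state the main result precisely. Its proof occupies Sections 4.2 and 4.3.

**Theorem 3** (Spectral trek separation at every frequency). *Let $\mathcal G$ be a time series graph, let $X,Y\subset V$ be not necessarily disjoint, and put $r=r(X,Y)$.*

1. *The rank of $[\mathcal S(z)]_{X,Y}$ never exceeds $r$. For each fixed $z\in S^1$ it equals $r$ for almost all parameters.*
2. *For almost all parameters, the rank is at least $r-1$ on all of $S^1$, and it equals $r$ except at no more than $2np$ points.*
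3. *If $(X,Y)$ has no critical block, then for almost all parameters the rank equals $r$ on all of $S^1$.*
4. *If $(X,Y)$ has a critical block, then there is a non-empty open set of parameters, for each of which the rank is less than $r$ at some $z\in S^1$. If $\mathcal G$ has no contemporaneous cycle, this set can be chosen with $\Phi$ arbitrarily close to zero.*

Parts 3 and 4 settle Question 1 of [12] on $\Theta$ for every time series graph. They settle it on the smaller parameter space of [12] for every time series graph without contemporaneous cycles.

### 4.1. Process-level d-separation

For disjoint $X,Y,Z\subset V$, the *conditional spectrum* is
$$[\mathcal S]_{X,Y\mid Z}=[\mathcal S]_{X,Y}-[\mathcal S]_{X,Z}[\mathcal S]_{Z,Z}^{-1}[\mathcal S]_{Z,Y}.$$
Recall that $Z$ *$d$-separates* $X$ and $Y$ if each path between them has a non-collider in $Z$, or a collider that is not in $Z$ and has no descendant in $Z$.

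**Theorem 4.** *Let $X,Y,Z\subset V$ be disjoint and put $r=r(X\cup Z,Y\cup Z)$.*

1. *If $Z$ $d$-separates $X$ and $Y$ on $G$, then $[\mathcal S(z)]_{X,Y\mid Z}=0$ for all parameters and all $z\in S^1$.*
2. *Otherwise, the parameters for which $[\mathcal S(z)]_{X,Y\mid Z}=0$ at some $z\in S^1$ have positive measure if and only if $r=|Z|+1$ and $(X\cup Z,Y\cup Z)$ has a critical block.*

*Proof.* Since $\mathcal S(z)$ is positive definite, the Schur complement gives
$$\operatorname{rank}[\mathcal S(z)]_{X\cup Z,Y\cup Z}=|Z|+\operatorname{rank}[\mathcal S(z)]_{X,Y\mid Z}.\tag{3}$$
In a linear SCM with independent errors on a possibly cyclic graph, a partial covariance vanishes for all parameters if and only if the corresponding $d$-separation holds [13, Theorem 3]. This SCM is the SVAR model of order zero on $G$. Applying Theorem 3(1) and (3) to it shows that $d$-separation is equivalent to $r=|Z|$. Both claims now follow from (3) and Theorem 3 for $\mathcal G$. ∎

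### 4.2. Generic lower bounds on the rank

By Proposition 1, it suffices to compare the rank of $M'=[M]_{N\setminus Y,N\setminus X}$ with $\nu$. A non-singular submatrix of size $\nu$ contains a maximum matching. By (B1) and (B2), it is block triangular with square diagonal blocks. Consequently,
$$\operatorname{rank}M'=\nu\iff [M]_{P_i,Q_i}\text{ has full rank for all }i\in\{0,1,\dots,b,\infty\}.\tag{4}$$

*Proof of Theorem 3, parts 1–3.* A non-zero minor requires a perfect matching, so $\operatorname{rank}M'\le\nu$. For the generic claims, Lemma 1 and Fubini's theorem allow us to fix a regular $\Phi$ and vary only $\omega$.

*Part 1.* By Lemma 2, the minor belonging to a maximum matching is a non-zero polynomial in $\omega$ at each $z\in S^1$.

*Part 2.* This minor is a Laurent polynomial in $z$ with exponents between $-np$ and $np$. For almost all $\omega$ it is non-zero, and so has at most $2np$ zeros on $S^1$.

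For the lower bound we may assume $\nu\ge1$. Fix $z\in S^1$ and $v\in V$. Delete from a maximum matching the arc with tail $\hat v$, or any arc if there is no such arc. By Lemma 2, the corresponding minor of size $\nu-1$ is a non-zero polynomial in $\omega$. It does not involve $\omega_v$. As $v$ was arbitrary, the minors of size $\nu-1$ have no common non-constant factor. By (D1) and (D2), almost no $\omega$ is a common zero of them at any $z\in S^1$.

*Part 3.* We check the matrices in (4) one at a time. Fix $z\in S^1$. By (B4) and Lemma 2, for each $v$ the matrix $[M]_{P_0,Q_0}$ has a non-zero maximal minor that avoids column $\hat v$, and hence does not involve $\omega_v$. By (D1) and (D2), this matrix has full rank on all of $S^1$ for almost all $\omega$. The same argument with rows applies to $[M]_{P_\infty,Q_\infty}$.

Now let $(P,Q)$ be a block that is not critical. At least one of the following cases applies.

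*Case 1: $C=\emptyset$.* Then $F=\pm f_\emptyset^*g_\emptyset$ has no zero on $S^1$, by regularity.

*Case 2: the block is symmetric.* Put $B=[A(z)]_{P\cap V,C}$. This matrix has full row rank on $S^1$, because each $g_L$ is one of its maximal minors. Hence
$$F=\det(-\Omega_C)\,\det\bigl(\bar B\,\Omega_C^{-1}B^\top\bigr)\ne0,$$
where $\Omega_C$ is the diagonal submatrix of $\Omega$ indexed by $C$.

*Case 3: the block is static.* Then $F=z^jF|_{z=1}$ for some $j$, and $F|_{z=1}\ne0$ for almost all $\omega$.

*Case 4: $C\neq\emptyset$ and the block is not synchronous.* By Lemma 4(2), some ratio $c_L/c_{L'}$ differs from its conjugate. After discarding a null set of $\Phi$, this ratio is real at only finitely many $z\in S^1$. At every other $z$, the polynomial $F(\Phi,\cdot,z)$ is not proportional to the polynomial with complex conjugate coefficients. By Lemma 3(1) the two are coprime. They have the same real zeros, which by (D1) form a set of dimension at most $n-2$. At the finitely many remaining $z$, the polynomial is non-zero by Lemma 2. So (D2) shows that, for almost all $\omega$, $F$ has no zero on $S^1$. ∎

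### 4.3. Rank drops at critical blocks

At a critical block, $z^{-m}F$ is real on the circle. To make it change sign, we first find stable parameters at which its coefficients have different signs. Call a real vector $a$ *mixed* if $c_L(a,1)\,c_{L'}(a,1)<0$ for some $L,L'\in\mathcal L$. This is an open condition.

**Lemma 5.** *For every critical block there is a stable mixed $\Phi$. If $\mathcal G$ has no contemporaneous cycle, $\Phi$ can be chosen arbitrarily close to zero.*

*Proof.* *Step 1: a mixed vector exists.* Choose $u\in P\setminus Q$ and an arc from $u$ to $Q$. It is not a loop, and its reverse does not lead from $P$ to $Q$. So its indeterminate $a_e$ occurs in exactly one entry of $[M]_{P,Q}$. By (B3) and Lemma 2, $F|_{z=1}$ has degree one in $a_e$. Solving for $a_e$ shows that its zero set in $\mathbb R^E\times\mathbb R^V_{>0}$ has codimension one.

By Lemma 3(2), the polynomials $c_L(a,1)$ have no common non-constant factor. By (D1), there is therefore a zero $(a,\omega)$ in this set at which they do not all vanish. Since $\omega$ is positive, (2) shows that $a$ is mixed.

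*Step 2: normalisation.* After a perturbation we have $\det A(a,0)\ne0$ and $d_w:=a_{(w,w,0)}\ne0$ for all $w$. Dividing each column $w$ by $d_w$ multiplies $c_L$ by $\prod_{\hat w\in L}d_w^2$ and by a factor independent of $L$. So we may assume that $a$ is normalised.

Suppose there is no contemporaneous cycle. Number the processes by $\tau$ so that $v\to_0w$ implies $\tau(v)<\tau(w)$. Multiplying each entry $A_{v,w}$ by $\varepsilon^{\tau(w)-\tau(v)}$, with $\varepsilon>0$, multiplies every minor by a positive number. In this case we may therefore also assume that the contemporaneous coefficients are as small as we wish.

*Step 3: stability.* Let $m$ be the delay, and let $L$ satisfy $c_L(a,1)\neq0$. Consider the rational function
$$\psi_L(z)=z^{-m}\,g_L(a,z)/f_L(a,z).$$
For $\rho>0$ and $\zeta\in S^1$ with $f_L(a,\rho\zeta)\ne0$, equations (1) and (2) give
$$\psi_L(\rho\zeta)=\pm\rho^{-m}\,\frac{\zeta^{-m}c_L(\rho\cdot a,\zeta)}{|f_L(a,\rho\zeta)|^2}.$$
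This number is real by Lemma 4(1). So $\psi_L$ is real on an open subset of $\mathbb C$, and is therefore constant. Taking $\zeta=1$, we see that $c_L(\rho\cdot a,1)$ has the sign of $c_L(a,1)$ whenever $f_L(a,\rho)\ne0$.

Thus $\rho\cdot a$ is mixed for all but finitely many $\rho>0$. For small $\rho$ it is stable, by (1) and $\det A(a,0)\ne0$. Its coefficients of positive lag tend to zero with $\rho$. ∎

*Proof of Theorem 3, part 4.* Take a critical block with delay $m$, and take $\Phi$ from Lemma 5. After a perturbation, $\Phi$ is also regular, and by Lemma 4(3) some ratio $c_L/c_{L'}$ is a non-constant function of $z$ at $\Phi$. Choose $z_1\in S^1$ at which this ratio differs from its value at $1$. Put
$$F_0(\omega)=F(\Phi,\omega,1),\qquad F_1(\omega)=z_1^{-m}F(\Phi,\omega,z_1).$$
These polynomials are real by Lemma 4(1), irreducible by Lemma 3(1), and not proportional.

For any $L\in\mathcal L$, set $\omega_v=t$ if $\hat v\in L$ and $\omega_v=1/t$ otherwise. As $t\to\infty$, the term $c_L\omega^L$ dominates (2). Since $\Phi$ is mixed, $F_0$ takes both signs on $\mathbb R^V_{>0}$.

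Fix $\hat v\in C$. The polynomial $F_0$ is coprime to $F_1\cdot\partial F_0/\partial\omega_v$. By (D1) and (D3), it has a zero in $\mathbb R^V_{>0}$ at which this product does not vanish. Near that point $F_0$ changes sign and $F_1$ does not. So $F_0(\omega)F_1(\omega)<0$ for some positive $\omega$.

This inequality persists on a neighbourhood of $(\Phi,\Omega)$. For each parameter in that neighbourhood, the real continuous function $z^{-m}F$ takes both signs on $S^1$, and so vanishes somewhere. By (4) and Proposition 1, the rank is less than $r$ at that frequency. ∎

## 5. Recognising critical blocks

We first give a condition that excludes critical blocks for all $X$ and $Y$ at once. Let $\Gamma_1$ be the undirected graph on $N$ that joins $v$ and $\hat w$ whenever $A_{v,w}$ has exactly one term.

**Proposition 2.** *If $\Gamma_1$ is a forest, then no pair $(X,Y)$ has a critical block. This applies whenever every undirected cycle of $G$ contains a link with at least two lags, where two opposite links count as a cycle.*

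*Proof.* Suppose that $(P,Q)$ is critical, and choose $u\in P\setminus Q$. Since $|P|\ge2$, (B3) implies that $u$ has arcs to two different nodes of $Q$, and that each of them extends to a perfect matching.

No arc on a path of either matching has a parallel arc, since exchanging the two would change the delay. The paths of the two matchings therefore give two different edge sets in $\Gamma_1$. Both have odd degree exactly at the nodes of $P\triangle Q$. Their symmetric difference is non-empty and has even degrees, so $\Gamma_1$ contains a cycle.

For the second claim, add to $\Gamma_1$ all missing edges between $v$ and $\hat v$. Contracting all edges of this form leaves the undirected multigraph of the links with a single lag. If that is a forest, then so is $\Gamma_1$. ∎

In particular, the question of [12] has a positive answer for the usual models in which every link acts at all lags $0,\dots,p$ with $p\ge1$, or at all lags $1,\dots,p$ with $p\ge2$. Example 1 shows that lag one alone does not suffice. If the lags are unknown, the answer is as follows.

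**Theorem 5.** *For an acyclic process graph $G$, the following are equivalent.*

1. *The skeleton of $G$ is a forest.*
2. *For all $\mathcal G\in\mathcal T(G)$ and $X,Y\subset V$, almost all parameters give $[\mathcal S(z)]_{X,Y}$ rank $r(X,Y)$ on all of $S^1$.*
3. *For all $\mathcal G\in\mathcal T(G)$, almost all parameters give a process that is faithful at every frequency.*

*Proof.* Proposition 2 and Theorem 3 show that 1 implies 2. If 2 holds, there are no critical blocks, and Theorem 4 gives 3.

Suppose the skeleton contains a cycle. Let $u$ be its first vertex in a topological order, so that the cycle consists of $x\leftarrow u\to y$ and a path $\pi$ from $x$ to $y$. Let $Z$ consist of the colliders of $\pi$ and all vertices off the cycle, and put $W=V\setminus Z$. Then $Z$ does not $d$-separate $x$ and $y$. Let all links have lag zero, and add the relation $u\to_1u$.

The only entry of $A$ that depends on $z$ is $A_{u,u}$. The parents of $u$ lie in $Z$, so this is the only non-zero entry in column $u$ of $[A]_{W,V}$. Hence
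$$[\mathcal S^{-1}]_{W,W}=[A^*]_{W,V}\,\Omega^{-1}[A]_{W,V}^\top$$
is real on $S^1$ for all parameters, and so is its inverse $[\mathcal S]_{W,W\mid Z}$. To refute 3, it therefore suffices to find one parameter for which $\mathcal S_{x,y\mid Z}$ has opposite signs at $z=1$ and $z=-1$.

Set the coefficients of all links off the cycle to zero. Put $\phi_{u,x}(0)=1$, $\phi_{u,y}(0)=\sigma\in\{\pm1\}$, $\phi_{u,u}(1)=1/2$, and $\omega_v=1$ for $v\ne u$. Give all links of $\pi$ the coefficient $\varepsilon\neq0$. Then
$$\mathcal S=\Sigma+s\,\beta\beta^\top,\qquad s=\omega_u/|1-z/2|^2,$$
where $\beta$ is a constant real vector and $\Sigma$ is the covariance obtained by setting the process $u$ to zero. It follows that
$$\det[\mathcal S]_{Z,Z}\cdot\mathcal S_{x,y\mid Z}=\det[\mathcal S]_{(x,Z),(y,Z)}=d_0+s\,d_1,$$
where $d_0$ does not depend on $\sigma$, and $d_1\to\sigma$ as $\varepsilon\to0$.

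Under $\Sigma$, the conditional precision matrix of $W\setminus\{u\}$ given $Z$ is tridiagonal along $\pi$, with non-zero entries next to the diagonal. Its inverse has non-zero corner entries, so $d_0\ne0$. For small $\varepsilon$ we can thus choose $\sigma$ with $d_0d_1<0$. With $\omega_u=-d_0/d_1$, the determinant equals $-3d_0$ at $z=1$ and $5d_0/9$ at $z=-1$. ∎

Theorem 2 follows from Proposition 2 and Theorems 4 and 5. In general, Definition 3 refers to exponentially many matchings. Moreover, the delay is not a sum of fixed arc weights, because it omits the cycles. Nevertheless, the criterion is tractable, as we prove in Appendix B.

**Theorem 6.** *Given $\mathcal G$, $X$ and $Y$, one can decide deterministically, in time polynomial in $n$ and $p$, whether $(X,Y)$ has a critical block.*

## 6. Discussion

The process graph determines the generic rank of a subspectrum at each fixed frequency. Whether one generic process attains this rank at all frequencies depends on the lags, and critical blocks describe this dependence exactly. Without a critical block, the smallest non-zero singular value is generically bounded away from zero on the circle. An identification formula that inverts a square subspectrum, such as the instrumental process formula in [12], can then be evaluated at every frequency. With a critical block, that subspectrum is singular at some frequency for an open set of parameters.

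Two questions remain open here. First, our results are qualitative. Statistical applications would need bounds on the measure of the parameters for which this singular value is small somewhere on the circle. Second, in the presence of contemporaneous cycles, Theorem 3(4) provides stable parameters, but we do not claim that they satisfy the stronger coefficient bounds imposed in [12].

## Appendix A. Determinants of blocks

**Lemma 6.** *Let $K$ be a square matrix over a polynomial ring over an integral domain, and suppose that all its cofactors are non-zero. Let $s\ne t$ be indeterminates. Suppose each occurs in exactly one entry, linearly, with a non-zero coefficient free of $s$ and $t$. Then $\det K$ is not a product of a factor free of $t$ and a factor free of $s$.*

*Proof.* Let $s$ and $t$ occur in the entries $(i,j)$ and $(k,l)$, with coefficients $\lambda$ and $\lambda'$. Write $\Delta=\det K$, and write $\Delta_{ij}$ for the cofactors. Jacobi's identity gives
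$$\partial_s\Delta\,\partial_t\Delta-\Delta\,\partial_s\partial_t\Delta=\lambda\lambda'\,\Delta_{il}\Delta_{kj}\ne0.$$
This also holds if $i=k$ or $j=l$, where the second derivative is zero. For a product of the stated form, the left side vanishes. ∎

Over a factorial ring, it follows that all such indeterminates occur in one and the same irreducible factor of $\det K$, and in no other, since $\det K$ has degree one in each.

*Proof of Lemma 3.* By (B3) and Lemma 2, all cofactors of $[M]_{P,Q}$ are non-zero. This remains true after setting $z=1$, and after substituting a regular $\Phi$ and a point of $S^1$. Each $\omega_v$ with $\hat v\in C$ occurs in exactly one entry, and no other $\omega_v$ occurs. So Lemma 6 gives part 1.

For part 2, note that $a_{(v,w,k)}$ occurs in at most one entry if $\hat w\notin C$. By Lemma 6, $F=F'F''$, where $F'$ is irreducible and involves $\omega$, and $F''$ is free of $\omega$ and of these indeterminates. In particular, $F''$ divides every $c_L$.

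Let $\hat w\in C$. By (B3), some $L\in\mathcal L$ contains $\hat w$. The coefficient $c_L$ involves no indeterminate $a_{(v,w,k)}$, so neither does $F''$. Hence $F''\in\mathbb R[z,z^{-1}]$. For every $z\in\mathbb C\setminus\{0\}$, $c_L(\cdot,z)$ is a non-zero polynomial in $a$. So $F''$ has no zero in $\mathbb C\setminus\{0\}$, and is a unit. The same argument applies to $F|_{z=1}$. ∎

*Proof of Lemma 4.* *Part 1.* Reversing all cycles is an involution on the perfect matchings of the block. It preserves the monomial in $(a,\omega)$. It also preserves the sign, because it changes the bijection $P\to Q$ by the square of a permutation. It turns the total lag $m+j$ into $m-j$. So $z^{-m}F$ equals its conjugate.

*Part 2.* Suppose that all ratios equal their conjugates. Then $F^*c_L=Fc_L^*$ for each $L\in\mathcal L$. Since $F$ is irreducible and involves $\omega$, it divides the irreducible element $F^*$. So $F^*=\lambda z^jF$ with $\lambda\in\mathbb R$, and setting $z=1$ gives $\lambda=1$. Thus $c_L^*=z^jc_L$ for all $L\in\mathcal L$.

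Take any perfect matching, with loop set $L$ and delay $m$. Apart from its loops, $\Gamma$ is bipartite. So each cycle that is not a loop has even length, and we can replace it by cycles that consist of one arc and its reverse. The new matching has loop set $L$ and total lag $m$.

The elements of $E$ used by this matching form a forest on $N$, made of paths and isolated edges. Set $a_e=1$ for these elements and $a_e=0$ for all others. A forest has at most one perfect matching on any given set of nodes. Hence $f_L$ and $g_L$ each reduce to a single term, and $c_L$ becomes $\pm z^m$. The identity $c_L^*=z^jc_L$ now gives $m=-j/2$. So the block is synchronous.

*Part 3.* Suppose that no ratio depends on $z$. Then $F\cdot c_L|_{z=1}=F|_{z=1}\cdot c_L$. By Lemma 3(2), $F$ divides the non-zero element $F|_{z=1}$. If a non-zero product in $\mathcal R$ involves only one power of $z$, then so does each factor. Hence $F$ involves only one power $z^j$. By (2), each $f_L$ and each $g_L$ then involves only one power of $z$. Since the terms of these minors do not cancel, every perfect matching has total lag $j$. So the block is static. ∎

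## Appendix B. Proof of Theorem 6

A square matrix is *irreducible* if the directed graph of its non-zero entries is strongly connected. Suppose that its index set splits into two parts of size at least two, so that both off-diagonal blocks have rank one. The associated *cut-transpose* is the operation
$$\begin{pmatrix}K_1&\alpha\beta^\top\\\gamma\delta^\top&K_2\end{pmatrix}\longmapsto\begin{pmatrix}K_1&\alpha\gamma^\top\\\beta\delta^\top&K_2^\top\end{pmatrix}.$$
We use two results of [4], both valid over any field.

- **[4, Theorem 1.1]** Irreducible matrices $K,K'$ have equal corresponding principal minors if and only if a sequence of cut-transposes turns $K$ into a matrix diagonally similar to $K'$ or to $K'^\top$.
- **[4, Theorem 1.2]** Equality of all corresponding principal minors of two matrices can be decided in deterministic polynomial time.

Our matrices have rational functions in many variables as entries. The next lemma lets us replace them by rational numbers.

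**Lemma 7.** *Let $\Lambda$ be a subgroup of the multiplicative group of a field, and let $\chi:\Lambda\to\mathbb Q^\times$ be an injective homomorphism. Put $\chi(0)=0$. Let $K,K'$ be irreducible matrices with entries in $\Lambda\cup\{0\}$. They have equal principal minors if and only if $\chi(K)$ and $\chi(K')$ do, where $\chi$ is applied entry by entry.*

*Proof.* A matrix of rank one is the product of one of its columns and one of its rows, divided by an entry. So a cut-transpose of a matrix over $\Lambda\cup\{0\}$ can be formed with vectors over $\Lambda\cup\{0\}$, and it then commutes with $\chi$. Choosing other vectors, or first applying a diagonal similarity, changes the result only by a diagonal similarity.

A diagonal similarity between irreducible matrices over $\Lambda\cup\{0\}$ can be scaled to have first entry $1$. By connectedness, all its diagonal entries then lie in $\Lambda$. Hence the sequence and the similarity in [4, Theorem 1.1] can be chosen over $\Lambda\cup\{0\}$ and transported by $\chi$. For the converse, apply the same argument to $\chi^{-1}$ on $\chi(\Lambda)$. ∎

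*Proof of Theorem 6.* Compute the blocks. Symmetry is read off directly. A block is static if and only if its minimum and maximum total lags agree, and both are found by weighted bipartite matching. Blocks with $C=\emptyset$ are not critical. It remains to decide whether a non-symmetric block $(P,Q)$ with $C\ne\emptyset$ is synchronous.

*Step 1: reduction to principal minors.* Find a perfect matching, with loop set $L$, and put $J=C\setminus L$. Let $U$ and $W$ consist of the rows indexed by $J$ of
$$\bigl([A^*]_{P\cap V,\,(Q\cap\hat V)\setminus L}\bigr)^{-1}[A^*]_{P\cap V,\,L}\quad\text{and}\quad\bigl([A]_{Q\cap V,\,(P\cap\hat V)\setminus L}\bigr)^{-1}[A]_{Q\cap V,\,L},$$
respectively. The matrix $[M]_{P\setminus L,Q\setminus L}$ has determinant $\pm c_L$. Its Schur complement in $[M]_{P,Q}$ is $-(\Omega_L+W^\top\Omega_JU)$. Therefore
$$F=\pm c_L\,\omega^J\det\left[\begin{pmatrix}-\Omega_J^{-1}&0\\0&\Omega_L\end{pmatrix}+K\right],\qquad K=\begin{pmatrix}0&U\\W^\top&0\end{pmatrix}.\tag{5}$$
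Comparing coefficients with (2), the non-zero principal minors of $K$ are, up to sign, the ratios $c_{L'}/c_L$. By Lemma 4(1) and (2), the block is synchronous if and only if $K$ and $K^*$ have equal principal minors.

The matrix $K$ is irreducible. Otherwise (5) would factor $F$, over the field $\mathbb R(a,z)$, into polynomials in two complementary non-empty sets of the $\omega_v$ with $\hat v\in C$. This contradicts Lemma 6.

*Step 2: factoring the entries.* By Cramer's rule, each non-zero entry of $K$ or $K^*$ is a ratio of two minors of $A$ or of $A^*$, with a known sign. A matching computation decides whether such a minor is zero. If it is not, its Dulmage–Mendelsohn decomposition writes it, again with a known sign, as a product of minors $\pi$ or $\pi^*$. Here each $\pi$ is the determinant of a submatrix of $A$ whose cofactors are all non-zero. We store $\pi$ by its row and column sets and never expand it.

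By Lemma 6, all indeterminates $a_e$ of this submatrix occur in one irreducible factor of $\pi$. The remaining factor is a unit, since the coefficients of $\pi$ as a polynomial in $a$ have the form $\pm z^j$. So $\pi$ is irreducible in $\mathcal R$.

Different submatrices have different sets of indeterminates. Hence the only possible associates among these factors are $\pi$ and $\pi^*$. They are associate if and only if all terms of $\pi$ have the same degree $j$ in $z$, and then $\pi^*=z^{-2j}\pi$. This is again decided by weighted matching.

*Step 3: substitution of primes.* We have now written every non-zero entry of $K$ and $K^*$ as a signed product of integer powers of $z$ and of polynomially many pairwise non-associate irreducible elements. Let $\Lambda$ be the group generated by $-1$, $z$ and these elements. Define $\chi$ by fixing $-1$ and sending the other generators to the first distinct primes. By unique factorisation, $\chi$ is a well-defined injective homomorphism.

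The rational matrices $\chi(K)$ and $\chi(K^*)$ have bit size polynomial in $n$ and $p$. By Lemma 7, the block is synchronous if and only if they have equal principal minors. This is decided by [4, Theorem 1.2]. ∎
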